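# Core–Periphery Random Geometric Graphs with Missing Edges: the Critical Degree Exponent in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yuan's core–periphery random geometric graph on $[0,1]^m$, the core can be recovered almost exactly as soon as the expected degree diverges and the radius tends to zero. We determine how far this result extends when each edge is missing independently with probability $q$, bounded away from one. Let $m\ge2$ be fixed, let $p\le\frac12$ be the probability that a vertex is in the core, with $np\to\infty$, and let $\lambda\to\infty$, $\lambda=o(n)$, be the order of the expected degree. Almost exact recovery is possible if $\lambda^{m+1-\varepsilon}\log(1/q)\ge\log(1/p)$ for a fixed $\varepsilon>0$. No estimator improves on the empty set by a constant factor if $\lambda^{m+1}\log\lambda\,\log(1/q)\le c\log(1/p)$. For fixed $q$ and $p=n^{-t}$, $0<t<1$, the critical degree is therefore $(\log n)^{1/(m+1)+o(1)}$, whereas rules that inspect a bounded graph distance need degree at least of order $\sqrt{\log n}$. The same exponent governs detection when the expected core size is at most a fixed power of $\lambda$.

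**Keywords:** random geometric graph, core–periphery structure, missing edges, rigidity, recovery threshold.

## 1. Introduction

Many networks have a small, well-connected core surrounded by a sparser periphery [4]. Yuan [17] recently proposed a spatial model of this structure, the core–periphery random geometric graph (CP-RGG), in which core vertices connect over longer distances and the positions are hidden. Under mild conditions, he showed that the core is detectable exactly when its expected size diverges. When the radius tends to zero, it is almost exactly recoverable exactly when the expected degree diverges. As in the botnet problem of Bet et al. [3], the positive results use induced stars that a homogeneous geometric graph cannot contain.

An induced star is conclusive only if every edge has been recorded. We therefore ask what remains of the two criteria when edges are missing at random. Geometric graphs with deleted edges were studied by Parthasarathy, Sivakoff, Tian and Wang [12] and by Kahle, Tian and Wang [10], who recover the graph metric up to a constant factor when degrees are at least logarithmic. Label recovery in geometric graphs with random edges has been analysed with observed positions [1, 8]. Hidden positions have been reconstructed from noiseless graphs of large degree [5, 6] and from distance measurements [9]. To our knowledge, the CP-RGG with missing edges has not been studied.

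We find that the critical degree is a power of $\log n$ that depends on the dimension. Table 1 gives the results for a fixed deletion probability. Section 3 also allows this probability to vanish, and shows that Yuan's recovery criterion survives if and only if it is polynomially small in the core fraction.

**Table 1.** Fixed $m\ge2$ and $q,t\in(0,1)$, under assumption (1) below. The expected degree is of order $\lambda$.

| Core | Degree | Conclusion |
|---|---|---|
| $p=n^{-t}$ | $\lambda\ge(\log n)^{1/(m+1)+\varepsilon}$ | Almost exact recovery is possible |
| $p=n^{-t}$ | $\lambda\le c(\log n/\log\log n)^{1/(m+1)}$ | Every estimator fails |
| $p=n^{-t}$ | $\lambda\le c_k\sqrt{\log n}$ | Every rule of radius $k$ fails |
| $p\le n^{-t}$ | $\lambda\ge(\log n)^{1/(m+1)+\varepsilon}$ | Total variation tends to $1$ |
| $np\le\lambda^K$ | $\lambda\le c_K(\log n/\log\log n)^{1/(m+1)}$ | Total variation tends to $0$ |

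One might expect the threshold $\sqrt{\log n}$, since a neighbourhood contains about $\lambda^2$ pairs. The threshold is lower because most of the evidence about a label lies far from the vertex. To explain a core vertex as peripheral, its neighbours must be pulled inwards. Edges of nearly maximal length transmit the pull over about $\lambda$ connection radii. This brings $\lambda^{m+1+o(1)}$ further pairs within range, and each of them must be explained as a missing edge.

The deformation in our lower bound adapts an idea used for hard-core models by Richthammer [13] and by Miłoś and Peled [11]: a slowly varying displacement is corrected along subcritical clusters of nearly tight constraints. The upper bound uses Tyszka's finite version [15] of the Beckman–Quarles theorem [2]. Its passage from local to global isometries is in the spirit of geometric rigidity in elasticity [7].

Section 2 defines the models, Section 3 states the results, and Section 4 proves them.

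## 2. Models and hypotheses

### 2.1. Notation

We write $|x|$ for the Euclidean norm, $B(x,r)$ for the open ball, $V_m$ for the volume of the unit ball and $\sigma$ for surface measure on the unit sphere. Two points are *close* if their distance is less than $1$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters and on any subscripts.

### 2.2. The graph models

**Definition 1.** Fix $m\ge2$ and $1>p_{11}\ge p_{10}>p_{00}>0$. The vertices $1,\dots,n$ have independent uniform positions $X_i\in[0,1]^m$ and independent Bernoulli$(p)$ labels $Z_i$. The core is $\mathcal C=\{i:Z_i=1\}$. In the CP-RGG of [17], a pair with two, one or no core vertices is joined if its distance is less than $r_np_{11}$, $r_np_{10}$ or $r_np_{00}$, respectively. We call these edges *underlying*. The *observed graph* $G$ is obtained by deleting each of them independently with probability $q$.

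The parameters $p$ and $q$ may depend on $n$. Put $\lambda=n(r_np_{00})^m$. From now on we measure lengths in units of $r_np_{00}$. The cube then has side $L=(n/\lambda)^{1/m}$, the vertices have intensity $\lambda$, and the radii are
$$b=p_{11}/p_{00}\ \ge\ a=p_{10}/p_{00}\ >\ 1 .$$

### 2.3. Hypotheses

Under $H_1$, the graph $G$ is as in Definition 1. Under $H_0$, all pairs use one radius $\gamma\in[1,b]$, chosen to match the expected number of edges, and edges are again deleted with probability $q$. By [17, Lemma 4], $\gamma\le1+Cp$ under assumption (1) below. We write $\mathrm{TV}(H_0,H_1)$ for the total variation distance between the two laws of $G$.

### 2.4. Recovery of the core

An estimator $\widehat{\mathcal C}$ is a function of $G$ and the parameters. It achieves *almost exact recovery* if $|\widehat{\mathcal C}\triangle\mathcal C|/|\mathcal C|\to0$ in probability. It *fails* if
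$$\mathbb P\bigl(|\widehat{\mathcal C}\triangle\mathcal C|\le(1-\delta)|\mathcal C|\bigr)\to0\qquad\text{for every }\delta>0 .$$
A failing estimator is asymptotically no better than the empty set.

## 3. Results

We assume throughout that, for a fixed $q_0<1$,
$$\lambda\to\infty,\qquad r_n\to0,\qquad np\to\infty,\qquad p\le\tfrac12,\qquad 0<q\le q_0 .\tag{1}$$
The lower bounds are expressed through
$$\Lambda=\lambda^{m+1}\log\lambda\,\log(1/q).$$

### 3.1. Detection of the core

**Theorem 1.** Assume (1).

(i) Fix $\varepsilon,t\in(0,1)$. If $p\le n^{-t}$ and $\lambda^{m+1-\varepsilon}\log(1/q)\ge\log n$, then $\mathrm{TV}(H_0,H_1)\to1$.

(ii) For every $K\ge1$ there is $c_K>0$ such that, if $np\le\lambda^K$ and $\Lambda\le c_K\log n$, then $\mathrm{TV}(H_0,H_1)\to0$.

Without deletions, the distance tends to $1$ throughout the regime of part (ii), by [17, Theorem 1].

The test uses the following statistic. Given $\varepsilon\in(0,1)$, put
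$$\zeta=\frac{\varepsilon}{6m},\quad \rho=\lambda^{1-3\zeta},\quad R=\rho\log^4\lambda,\quad \ell=\lceil5R\rceil,\quad \Theta=\lambda^2\rho^{m-1-2\zeta}.$$
For large $n$ these satisfy
$$\lambda^{m+1-\varepsilon/2}\le\Theta\le\lambda^{m+1},\qquad \lambda\ell^m\le\lambda^{-\zeta}\Theta .\tag{2}$$
An *embedding* of a graph is a map of its vertices into $\mathbb R^m$ that sends every edge to a close pair. Non-edges are unconstrained. Let $G_i$ be the subgraph of $G$ induced by the vertices within graph distance $\ell$ of $i$. Let $M(\phi)$ count the pairs not containing $i$ that $\phi$ makes close, and define
$$S_i=\min_{\phi\text{ embeds }G_i}M(\phi)-\min_{\psi\text{ embeds }G_i-i}M(\psi).$$
Thus $S_i$ is the number of additional missing edges, among the other vertices, that are needed to explain $i$ as peripheral.

### 3.2. Recovery of the core

**Theorem 2.** Assume (1) and fix $\varepsilon\in(0,1)$. If $\lambda^{m+1-\varepsilon}\log(1/q)\ge\log(1/p)$, then almost exact recovery is possible.

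The estimator combines $S_i$ with the degree of $i$. We make no claim about its running time. Its search radius $\ell$ diverges, and the next result shows that this is necessary. A *rule of radius $k$* decides about $i$ from the subgraph induced by the vertices within graph distance $k$ of $i$. The star and degree rules of [17] have radius $1$.

**Proposition 1 (Limits of local rules).** Assume (1). For each fixed $k\ge1$ there is $c_k>0$ such that every rule of radius $k$ fails if $\lambda^2\log(1/q)\le c_k\log(1/p)$.

### 3.3. Sharpness of the recovery conditions

**Theorem 3 (Converse).** Assume (1). There is $c>0$ such that every estimator fails if $\Lambda\le c\log(1/p)$.

**Corollary 1.**

(a) Assume (1), with fixed $q\in(0,1)$ and $p=n^{-t}$, $t\in(0,1)$. Almost exact recovery is possible if $\lambda\ge(\log n)^{1/(m+1)+\varepsilon}$ for a fixed $\varepsilon>0$. Every estimator fails if $\lambda\le c(\log n/\log\log n)^{1/(m+1)}$.

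(b) Let the sequences $p$ and $q$ satisfy (1). Almost exact recovery is possible for every choice of $r_n$ allowed by (1) if and only if $q\le p^{c}$ for some $c>0$ and all large $n$.

The exponent $m+1$ is thus sharp. A factor $\lambda^{o(1)}$ remains between Theorems 2 and 3.

## 4. Proofs

**Proof strategy.** Lemma 1 moves the vertices around a core vertex so that all its edges become short, at the price of $O(\lambda^{m+1}\log\lambda)$ new close pairs. Lemma 2 converts this into a likelihood bound, which gives both converses. In the other direction, Lemma 3 shows that $S_i$ is rarely large in a homogeneous region. Lemmas 4–6 show that it is large at a core vertex.

### 4.1. Lemmas

Put $\beta=(8emV_m\lambda)^{-1}$ and $W=B(0,2(a+2)/\beta)$. The radius of $W$ is of order $\lambda$.

**Lemma 1 (Moving the vertices).** Fix $K\ge1$. Consider finitely many independent random points whose densities sum to at most $2\lambda$. For large $\lambda$, the following holds with probability at least $1-\lambda^{-K}$. The ball $W$ contains at most $C\lambda^{m+1}$ points. To each such point $x$ one can assign a set $D_x\subseteq W$ of volume at least $\lambda^{-C_K}$, so that moving every $x$ to an arbitrary point of $D_x$

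(a) keeps all close pairs close;

(b) brings all points of $B(0,a)$ into $B(0,1)$;

(c) creates at most $C_K\lambda^{m+1}\log\lambda$ new close pairs.

*Proof.* Each exceptional event below has probability $O(\lambda^{-K-1})$.

*Step 1: paths have slack.* Give a close pair the weight $w(x,y)=(1-|x-y|)/2$. The choice of $\beta$ gives
$$2\lambda\int_{|y|<1}e^{1-w(0,y)/\beta}\,dy\le4emV_m\lambda\beta=\tfrac12 .$$
Sum $\exp\sum_{\text{edges}}(1-w/\beta)$ over all self-avoiding paths of close pairs that start in $W$. The expectation of this sum is at most $4\lambda\operatorname{vol}(W)$. By Markov's inequality, we may assume that every such path, with $j$ edges say, satisfies
$$j\beta-\sum w\le\xi:=C_K\lambda^{-1}\log\lambda .\tag{3}$$
By a first moment bound, we may assume that every close pair meeting $W$ has weight at least $w_0=\lambda^{-K-m-3}$. By Chernoff's bound, we may assume that every unit lattice cube meeting $W$ contains at most $C\lambda$ points.

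*Step 2: the displacement.* Let $g(x)=a-\beta(|x|-a)_+$. Let $d_w(x,y)$ be the least weight of a path between two of the random points, and put
$$\tau(x)=\max_y\,\bigl(g(y)-d_w(x,y)\bigr)_+ .$$
Then $|\tau(x)-\tau(y)|\le w(x,y)$ for every close pair. The function $g$ is $\beta$-Lipschitz and negative outside $W$, so (3) gives $g_+\le\tau\le(g+\xi)_+$. In particular, $\tau$ vanishes outside $W$. Define
$$Y(x)=(|x|-\tau(x))_+\frac{x}{|x|},\qquad D_x=W\cap B(Y(x),w_0/2).$$
The map $(x,t)\mapsto(|x|-t)_+x/|x|$ is $1$-Lipschitz in $x$ and in $t\ge0$ separately. A close pair therefore has $|Y(x)-Y(y)|\le1-w(x,y)$, which proves (a). Points of $B(0,a)$ have $Y(x)=0$, which proves (b).

*Step 3: new pairs.* The new position of $x$ is within $2\xi$ of $x-f(x)$, where $f(x)=\min(|x|,g_+(x))\,x/|x|$. We have $|f|\le a$. Also, $|f(x)-f(y)|\le C/(1+|x|)$ when $x\in W$ and $|x-y|\le2a+2$. A new close pair thus has an endpoint $x\in W$ and satisfies
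$$1\le|x-y|\le1+4\xi+C/(1+|x|).$$
By Chernoff's bound, we may assume that each $x$ has at most $C_K(\log\lambda+\lambda/(1+|x|))$ such partners. Summing over $x\in W$ gives (c), because $m\ge2$. ∎

**Lemma 2 (Hiding a label).** Place vertex $i$ at the origin. Let the other vertices have fixed labels and independent uniform positions in a cube containing $2W$, with intensity at most $2\lambda$. Let $\mathcal F$ record which vertices lie outside $W$ and where. Let $\mathcal N$ be the event that no other core vertex lies in $2W$, and let $P_z$ be the law with $Z_i=z$. Then, for fixed $K\ge1$ and every event $\mathcal A$ determined by $G$ and $\mathcal F$,
$$P_1(\mathcal A\cap\mathcal N)\le\lambda^{-K}+e^{C_K\Lambda}P_0(\mathcal A).$$

*Proof.* Condition on $\mathcal F$, and suppose that $\mathcal N$ holds. Given an underlying edge set $E$, a graph $g\subseteq E$ is observed with probability $(1-q)^{|g|}q^{|E|-|g|}$.

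Call a configuration $X$ good if the conclusion of Lemma 1 holds, and fix a good $X$. Under $P_0$, the vertices in $W$ all fall into their sets $D_x$ with conditional probability at least $\exp(-C_K\lambda^{m+1}\log\lambda)$. The underlying graph then contains that of $(X,Z_i=1)$ and has at most $C_K\lambda^{m+1}\log\lambda$ further edges. Since $q\le q_0$,
$$P_0(G=g\mid\mathcal F)\ge e^{-C_K\Lambda}P_1(G=g\mid X).$$
Average over good $X$, sum over the graphs $g$ allowed by $\mathcal A$, and average over $\mathcal F$. ∎

**Lemma 3 (Few edges can be broken).** Consider the homogeneous model with any radius in $[1,b]$, and condition on $X_i$. The following holds with probability at least $1-2q^{c\Theta}$. For every set of vertices in $B(X_i,b\ell)$ not containing $i$, every embedding of the observed graph on that set sends fewer than $\Theta$ of its underlying edges to pairs that are not close. On this event $S_i<\Theta$.

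*Proof.* Let $N$ be the number of other vertices in the ball. Warren's theorem [16] states that $k\ge l$ real polynomials of degree at most $d$ in $l$ variables take at most $(4edk/l)^l$ patterns of nonzero signs. A slight dilation removes distances equal to $1$ without changing the close pairs. Hence there are at most $(N+1)^{CN}$ choices of a subset together with the close pairs of a map on it.

If a choice omits $\Theta$ underlying edges, it comes from an embedding only when all of them are deleted. This has probability at most $q^\Theta$.

Put $\Xi=\Theta\log(1/q)$ and $N_0=c\,\Xi/\log\Xi$, with $c$ small. By (2), $\mathbb EN\le\Xi^{1-c'}$ for some $c'>0$. The failure probability is therefore at most
$$(e\,\mathbb EN/N_0)^{N_0}+(N_0+1)^{CN_0}e^{-\Xi}\le2e^{-c\Xi}.$$
Finally, the true positions divided by the radius embed $G_i$, and their close pairs are exactly the underlying edges. So $S_i$ is at most the number of underlying edges broken by the optimal $\psi$. ∎

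In Lemmas 4–6, vertex $i$ is the only core vertex, it lies at the origin, and the cube contains $B(0,b\ell)$. Let $V$ be the set of other vertices in $B(0,R)$, identified with their positions. Put
$$h_0=\lambda^{-1+\zeta},\qquad h_1=\lambda^{-1+2\zeta},\qquad\text{so that}\quad h_1\rho^{1+\zeta}=\lambda^{-3\zeta^2}.\tag{4}$$
A *grid interval* has the form $[jh_0,j'h_0)$ with integers $j<j'$. For an interval $I\subseteq[-\frac12,\frac12]$, let
$$k_I(x)=|I|^{-1}\mathbf 1\{|x|-1\in I\},\qquad A_I=\bigl(\lambda^{-1}k_I(x-y)\bigr)_{x,y\in V}.$$
A hat on a kernel denotes its Fourier transform.

**Lemma 4 (Regularity).** With high probability, the following hold.

- **(R1)** Each cube of the grid of side $\lambda^{-1/(2m)}$ inside $B(0,R)$ contains $(1\pm\lambda^{-1/8})\sqrt\lambda$ points.
- **(R2)** Any $x,y\in V\cup\{0\}$ are joined by an observed path of at most $4|x-y|+2$ edges that stays within distance $2$ of the segment $[x,y]$.
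- **(R3)** For each $x\in V$ and unit vector $e$, at least $c\lambda h_0$ observed neighbours $y$ of $x$ satisfy $1-h_0\le|x-y|<1$ and $\langle x-y,e\rangle\ge|x-y|/2$.
- **(R4)** Let $S,S'\subseteq V$ be disjoint sets of diameter at most $1$, and let $I\subseteq[-2,0]$ be a grid interval. If at least $\lambda^{1+\zeta}$ pairs in $S\times S'$ have $|x-y|-1\in I$, then one of these pairs is an observed edge.
- **(R5)** For all grid intervals $I,I'\subseteq[-\frac12,\frac12]$, the operator norm satisfies $\|A_I-A_{I'}\|\le C\|\hat k_I-\hat k_{I'}\|_\infty+\lambda^{-\zeta/3}$.
- **(R6)** Vertex $i$ has at least $c\lambda$ observed neighbours in each of the balls $B(\pm\frac{a+1}2e_1,\frac{a-1}4)$, where $e_1$ is the first coordinate vector.

*Proof.* Properties (R1), (R3) and (R6) follow from Chernoff's bound, with a finite net of directions in (R3). The same bound shows that, within $B(0,2R)$, every ball of radius $\frac14$ contains a vertex, and any two vertices at distance at most $1$ have a common observed neighbour close to both. This gives (R2). Given (R1), there are at most $e^{C\lambda}$ triples $(S,S',I)$. Each violates (R4) with probability at most $q_0^{\lambda^{1+\zeta}}$.

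For (R5) we use the matrix Chernoff bound [14, Theorem 1.1]. For independent positive semidefinite $d\times d$ matrices $Y_j$ of norm at most $\Gamma$, it gives
$$\mathbb P\Bigl(\Bigl\|\sum Y_j\Bigr\|\ge s\Bigr)\le d\,2^{-s/\Gamma}\qquad\text{when }s\ge6\Bigl\|\sum\mathbb EY_j\Bigr\|.$$
Tile space by cubes of diameter $\frac13$, and let $k=k_I-k_{I'}$. The diagonal blocks of the matrix $(k(x-y))$ vanish, and each cube interacts with boundedly many others. It therefore suffices to bound the block of two distinct cubes $P,P'$. Condition on their numbers of points, which we may assume are at most $C\lambda$.

Let $f_x=k(x-\cdot)$, regarded as an element of $L^2$ of the uniform law on $P'$. Then $\|f_x\|^2\le C/h_0$. For $x$ uniform in $P$, Plancherel's theorem gives $\|\mathbb E f_x\otimes f_x\|\le C\|\hat k\|_\infty^2$. Rounding $x$ to a fine grid puts every $f_x$ within $\lambda^{-1}$ of a fixed subspace of dimension $\lambda^C$. Project onto this subspace and apply the matrix bound. It follows that the Gram matrix of the $f_x$, over the points $x$ in $P$, has norm at most
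$$C\lambda\|\hat k\|_\infty^2+Ch_0^{-1}\log^2\lambda .$$

Now fix the points in $P$. By Chernoff's bound on a net, we may assume that the column $c_y=(k(x-y))_x$ has $|c_y|^2\le C\lambda/h_0$ for every location $y\in P'$. The mean of $c_yc_y^{\mathsf T}$ is the Gram matrix above. A second application of the matrix bound shows that the squared norm of the block is at most
$$C\lambda^2\|\hat k\|_\infty^2+C\lambda h_0^{-1}\log^2\lambda .$$
All failure probabilities are smaller than every power of $1/\lambda$. A union bound over blocks and intervals proves (R5). ∎

We record two consequences of (R1) and (R5). The function $\hat k_I(\xi)$ is the average over $s\in I$ of $(1+s)^{m-1}\hat\sigma((1+s)\xi)$. Since $m\ge2$, the continuous function $\hat\sigma$ vanishes at infinity. Hence $\hat k_I\to\hat\sigma$ uniformly as $I$ shrinks to $\{0\}$. So if grid intervals $I_n$ shrink to $\{0\}$ and grid intervals $I_n^t$ tend to $[0,t)$, then
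$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\|A_{I_n}-A_{I_n^t}\|=0.\tag{5}$$

Next, move the origin to any point of $B(0,R/2)$. Let $f_n,g_n$ be uniformly bounded functions on $V$, supported in a fixed ball. Suppose that $\lambda^{-1}\sum f_n(x)\delta_x\to f\,dx$ and $\lambda^{-1}\sum g_n(x)\delta_x\to g\,dx$ weakly. Then
$$\lambda^{-2}\sum_{x,y}k_{I_n}(x-y)f_n(x)g_n(y)\to\iint f(x)g(x+e)\,d\sigma(e)\,dx .\tag{6}$$
To see this, replace $I_n$ by $I_n^t$, use weak convergence of the product measures, and let $t\downarrow0$ using (5).

**Local quantities.** Assume (R1)–(R6), and let $\phi$ embed $G_i$. By (R2), $\phi$ is defined on $V$, and
$$|\phi(x)-\phi(y)|\le4|x-y|+2\qquad\text{on }V\cap B(0,R-2).\tag{7}$$
Fix a continuous radial probability density $\chi$ supported in the unit ball. For $|x|\le R/2$, define a smoothed embedding
$$v(x)=\lambda^{-1}\sum_{y\in V}\chi(y-x)\bigl(1+l_x(y-x)\bigr)\phi(y).$$
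The affine function $l_x$ is chosen so that the weights have sum $1$ and barycentre $x$. By (R1), this linear system is solvable, and the coefficients of $l_x$ are uniformly $o(1)$. The smoothing therefore reproduces affine maps exactly. Extend $v$ to $\mathbb R^m$ by radial projection onto $\{|x|\le R/2\}$.

For $z\in\mathbb Z^m$, $Q_z=z+[0,1)^m$ and unit vectors $e$, put
$$s(x,e)=|v(x+e)-v(x)|-1,\qquad \kappa(z)=\int_{Q_z}\int|s(x,e)|\,d\sigma(e)\,dx,$$
$$\delta(z)=\lambda^{-2}\,\#\bigl\{(x,y)\in(V\cap Q_z)\times V:\ |x-y|\ge1,\ |\phi(x)-\phi(y)|<1\bigr\}.$$
Thus $\kappa$ measures strain and $\delta$ counts new close pairs. For $|z|\le R/2$, the distance of $\phi$ from an isometry is
$$\eta(z)=\min_{T\text{ isometry}}\Bigl(\lambda^{-1}\sum_{x\in V\cap B(z,\sqrt m)}|\phi(x)-Tx|^2\Bigr)^{1/2}.$$
Let $T_z$ be a minimiser. Put $\eta(z)=1$ for $|z|>R/2$, and define
$$\eta^*(z)=h_1+\sum_{z'}e^{-|z-z'|}\eta(z').$$
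By (7), $s$ and $\eta$ are bounded.

The balls of adjacent lattice sites overlap, and by (R1) the discrete $L^2$ norm on an overlap controls an affine map. Chaining along lattice paths gives, for fixed $K$, $|z|\le R/4$ and $|z'-z|\le K$,
$$\sup_{B(z,K)}\bigl(|T_{z'}-T_z|+|v-T_z|\bigr)+\Bigl(\lambda^{-1}\sum_{V\cap B(z,K)}|\phi-T_z|^2\Bigr)^{1/2}\le C_K\eta^*(z).\tag{8}$$

**Lemma 5 (Local rigidity).** For every $\theta>0$ there is $K$ such that the following hold for large $n$. Under (R1)–(R6), for every embedding $\phi$ of $G_i$ and every $|z|\le R/4$:

(a) $s(x,e)\le\theta\eta^*(z)$ for all $x\in Q_z$ and all unit vectors $e$;

(b) $\eta(z)\le\theta\eta^*(z)+K\sum_{|z'-z|\le K}\kappa(z')$;

(c) $\eta(z)\le\theta\eta^*(z)+K\sum_{|z'-z|\le K}\delta(z')$.

*Proof.* Otherwise, one of the statements fails along a sequence with $n\to\infty$ and $K\to\infty$. Translate $z$ to $0$, compose $\phi$ with an isometry so that $T_0$ is the identity, and put $h=\eta^*(0)$. Note that $h\ge\eta(0)$.

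If (b) fails, then $\eta(0)\ge\theta h$ and $\kappa(z')=o(h)$ for every fixed $z'$. If (c) fails, the same holds with $\delta$ in place of $\kappa$. We show that (a) holds along a subsequence, and that either of these alternatives forces $\eta(0)=o(h)$. We pass to subsequences without comment.

**Case 1: $h$ is bounded away from zero.** By (7), $\phi$ is locally bounded. So $\lambda^{-1}\sum\delta_{(x,\phi(x))}$ converges to a measure $\nu=dx\,\nu_x(dU)$, where each $\nu_x$ is a probability measure. For $y\in\mathbb R^m$ put
$$\Pi_y=dx\,\nu_x(dU)\,\nu_{x+y}(dU').$$
These measures depend vaguely continuously on $y$, because translation is continuous in $L^1_{\rm loc}$.

Apply (R4) to small neighbourhoods of two points in the support of $\nu$. It shows that $|U'-U|\le1$ holds $\Pi_y$-almost everywhere when $|y|<1$, and hence also when $|y|=1$. Moreover, locally uniformly,
$$v(x'+e)-v(x')\to\int\chi(x-x')\,(U'-U)\,d\Pi_e .$$
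This proves (a).

If $\kappa\to0$ at every site, these averages have norm $1$. Then $|U'-U|=1$ holds $\Pi_e$-almost everywhere, for every unit vector $e$. If instead $\delta\to0$ at every site, then $|U'-U|\ge1$ under $\Pi_y$ for $|y|>1$, and continuity gives the same conclusion.

Tyszka [15, Theorem 1] proved the following for $m\ge2$. If $|y|$ is algebraic, there is a finite set $F\subset\mathbb R^m$ containing $0$ and $y$ such that every map $F\to\mathbb R^m$ preserving unit distances preserves the distance between $0$ and $y$. For almost every $x$, independent samples from the measures $\nu_{x+f}$, $f\in F$, almost surely define such a map. Hence $|U'-U|=|y|$ under $\Pi_y$ for a dense set of $y$, and so for all $y$. The support of $\nu$ is therefore the graph of an isometry, and $\eta(0)\to0$.

**Case 2: $h\to0$.** Put $U(x)=(\phi(x)-x)/h$. By (8), $U$ is bounded in discrete $L^2$ on every fixed ball.

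*Step 1: no concentration.* An observed edge $xy$ satisfies
$$h\Bigl\langle U(x)-U(y),\frac{x-y}{|x-y|}\Bigr\rangle\le|\phi(x)-\phi(y)|-|x-y|<1-|x-y| .$$
Apply (R3) in the direction of $U(x)$. Since $h\ge h_0$, it gives $c\lambda h_0$ vertices $y$ with $|U(x)|\le2|U(y)|+2$. Consequently
$$|U|\le CA_{[-h_0,0)}|U|+2 .$$
On a fixed ball, $A_{I_n^t}|U|$ is bounded by a constant depending on $t$. By (5), the remainder $(A_{[-h_0,0)}-A_{I_n^t})|U|$ has arbitrarily small $L^2$ norm there when $t$ is small and $n$ is large. So $|U|^2$ is locally uniformly integrable.

It follows that $\lambda^{-1}\sum\delta_{(x,U(x))}$ converges to some $\nu=dx\,\nu_x(dU)$, also against test functions of quadratic growth in $U$. Define $\Pi_e$ from $\nu$ as in Case 1. Let $\Pi=d\sigma(e)\,\Pi_e$ and $\Delta=\langle U'-U,e\rangle$.

*Step 2: the sign of $\Delta$.* Take a point $(e_0,x_0,U_0,U_0')$ in the support of $\Pi$ at which $\Delta=\Delta_0\ne0$. Let $S$ and $S'$ consist of the vertices $x$ for which $(x,U(x))$ lies in a small neighbourhood of $(x_0,U_0)$ or of $(x_0+e_0,U_0')$, respectively. For large $n$, all pairs in $S\times S'$ satisfy
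$$\bigl|\,|\phi(x)-\phi(y)|-|x-y|-h\Delta_0\bigr|\le h|\Delta_0|/4 .$$
Since $h\ge h_1\gg h_0$, we can choose a grid interval $I_n$, of length of order $h$, between $0$ and $-h\Delta_0/2$. Apply (6) to continuous bump functions of $(x,U(x))$. It shows that at least $c\lambda^2h$ pairs in $S\times S'$ have $|x-y|-1\in I_n$, where $c>0$ does not depend on $n$.

If $\Delta_0>0$, these pairs are close and $\phi$ separates all of them. This contradicts (R4), since $\lambda^2h\ge\lambda^{1+2\zeta}$. If $\Delta_0<0$, they are all new close pairs. Hence $\Delta\le0$ almost everywhere, and $\Delta=0$ almost everywhere if $\delta=o(h)$ at every site.

*Step 3: the strain.* Because the smoothing reproduces the identity, we have, locally uniformly,
$$s(x',e)/h\to\int\chi(x-x')\,\Delta\,d\Pi_e .$$
The limit is continuous in $(x',e)$ and nonpositive by Step 2. This proves (a). It also shows that $\Delta=0$ almost everywhere if $\kappa=o(h)$ at every site.

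*Step 4: conclusion.* Suppose that $\Delta=0$ almost everywhere. For almost all $(x,e)$, the independent variables $\langle U,e\rangle$ and $\langle U',e\rangle$ are equal, and hence constant. Thus $\nu_x$ is a point mass at some $\bar U(x)$.

Let $F$ be a mollification of $\bar U$. For every unit vector $e$, the function $\langle F,e\rangle$ has period $e$. Write $D_yF=F(\cdot+y)-F$. Then $D_{y_1}\cdots D_{y_m}F=0$ for every basis $y_1,\dots,y_m$ of unit vectors, and by continuity for all unit vectors. Every vector is a sum of unit vectors, so the identity holds for arbitrary $y_1,\dots,y_m$. Therefore $F$ is a polynomial.

Periodicity now gives $\langle\nabla F\,e,e\rangle=0$ for all $e$, so $F$ is affine with skew-symmetric linear part. The same then holds for $\bar U$, say $\bar U(x)=\Omega x+y_0$. Comparing $\phi$ with the isometry $x\mapsto e^{h\Omega}x+hy_0$ and using Step 1 gives $\eta(0)=o(h)$. ∎

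**Lemma 6 (The cost of a core vertex).** Under (R1)–(R6) and for large $n$, every embedding of $G_i$ creates at least $2\Theta$ new close pairs in $V$. Consequently, $S_i\ge\Theta$ with high probability.

*Proof.* Let $D$ be the number of new close pairs, and put $R_1=\rho\log^2\lambda$. For $2\le r\le R_1$, define
$$\mu_r(x)=r^{-m}e^{-|x|/r},\qquad [f]_r=\sum_z\mu_r(z)f(z),\qquad \omega(r)=\min_{T\text{ isometry}}\int\mu_r\,|v-T| .$$
Sites with $|z|>R/4$ have total weight at most $e^{-c\log^2\lambda}$, so they contribute $o(h_1)$ to the sums below. Steps 1–3 bound $\omega$ from below. Steps 4 and 5 bound it from above in terms of $D$.

*Step 1: summing the local estimates.* Since $\mu_r(z)\le e^{|z-z'|/2}\mu_r(z')$, we have $[\eta^*]_r\le C([\eta]_r+h_1)$. Sum Lemma 5(b) and (c) with a small fixed $\theta$, and absorb the term containing $\eta^*$. This gives
$$[\eta^*]_r\le C([\kappa]_r+h_1),\qquad[\eta^*]_r\le C([\delta]_r+h_1).\tag{9}$$
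For any isometry $T$, the function $u=T^{-1}v-\mathrm{id}$ satisfies
$$\langle u(x+e)-u(x),e\rangle\le s(x,e).\tag{10}$$
Take $T$ optimal for $\omega(r)$. Since $|\mu_r(x)-\mu_r(x-e)|\le C\mu_r(x)/r$, inequality (10) gives $-\int\mu_r\,s(\cdot,e)\le C\omega(r)/r$. Write $|s|=-s+2s_+$, bound $s_+$ by Lemma 5(a) with small $\theta$, and use (9). We obtain
$$r[\eta^*]_r\le CF(r),\qquad\text{where }F(r)=\omega(r)+h_1r .\tag{11}$$

*Step 2: the core forces a displacement.* The two sets of neighbours in (R6) are at distance at least $2+(a-1)/2$ from each other. Their images all lie in $B(\phi(i),1)$. So $|\phi-T_0|\ge(a-1)/4$ throughout one of the two sets. By (8), $\eta^*(0)\ge c$. By (11), $F(2)\ge c$.

*Step 3: the displacement persists.* Fix $J\ge2$, let $r'=Jr\le R_1$, and take $T$ optimal for $\omega(r')$. Summing (10) along a line gives
$$\langle-u(x),e\rangle_+\le|u(x+je)|+\sum_{l=0}^{j-1}s_+(x+le,e).$$
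Average over the integers $j\in[r',2r']$, and integrate against $d\sigma(e)\,\mu_r(x)\,dx$. The left side is then at least $c\,\omega(r)$.

The weight $\mu_r$ changes by a bounded factor under unit shifts. The resulting density of $y=x+je$ is therefore at most
$$Cr'^{-m}\int_{|y'|\le3r'}\mu_r(y-y')\,dy'\le C\mu_{r'}(y)\int\mu_r(x)e^{|x|/r'}dx\le C\mu_{r'}(y),$$
with $C$ independent of $J$. Also $\mu_r(y-le)\le CJ^m\mu_{r'}(y)$ for $l\le2r'$. Lemma 5(a) with $\theta=J^{-m}$ now yields
$$\omega(r)\le C\omega(r')+Cr'[\eta^*]_{r'} .$$
By (11), $F(r)\le C_*F(Jr)$ for large $n$, where $C_*$ does not depend on $J$.

Choose $J$ with $J^\zeta\ge C_*$, and let $r$ be the largest number of the form $2J^j$ that is at most $\rho$. Iterating from Step 2 gives $F(r)\ge c\rho^{-\zeta}$. By (4),
$$\omega(r)\ge c\rho^{-\zeta}.\tag{12}$$

*Step 4: few new pairs imply little loss of volume.* Let $B=B(0,R_1)$, let $X,X'$ be independent and uniform in $B$, and put $\mathcal E=[\eta^*]_{R_1}+[\delta]_{R_1}$. By (9),
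$$\mathcal E\le C\bigl(D\lambda^{-2}R_1^{-m}+h_1\bigr).\tag{13}$$
Let $\tilde v=T_z$ on $Q_z$. Fix a small constant $c_1$ and a large constant $C_1$. Discard every cube with $\eta^*(z)\ge c_1$ or $\delta(z)\ge c_1$. From every other cube, discard the points within $C_1\eta^*(z)$ of its boundary. This removes at most a fraction $C\mathcal E$ of $B$.

We claim that $\tilde v$ is injective on the rest of $B$. Suppose that $T_zx=T_{z'}x'$ for remaining points $x\in Q_z$ and $x'\in Q_{z'}$, with $z\ne z'$.

- If $|z-z'|\le\sqrt m+1$, then (8) gives $|x-x'|\le C\eta^*(z)$. This is impossible when $C_1$ is large.
- Otherwise, (R1) and $\eta(z)<c_1$ give $c_2\lambda$ vertices in $Q_z\cap B(x,\frac14)$ that $\phi$ maps into $B(T_zx,\frac12)$. Here $c_2$ does not depend on the small constant $c_1$. The same holds at $x'$. Hence $\delta(z)\ge c_2^2$, which is impossible when $c_1<c_2^2$.

So $\tilde v$ maps the remaining set, preserving measure, onto a set of volume at least $(1-C\mathcal E)\operatorname{vol}(B)$. A ball has the least moment of inertia among sets of a given volume. Writing $\operatorname{Var}$ for the trace of the covariance, we conclude that
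$$\operatorname{Var}\tilde v(X)\ge(1-C\mathcal E)\operatorname{Var}X .$$
By (8), $\mathbb E|v(X)-\tilde v(X)|\le C\mathcal E$. By (7), the images of $B$ under $v$ and $\tilde v$ have diameter at most $CR_1$. Therefore
$$\mathbb E\Psi(X,X')\le CR_1^2\mathcal E,\qquad\text{where }\Psi(x,y)=|x-y|^2-|v(x)-v(y)|^2.$$

*Step 5: one global isometry.* Cut the segment $[x,y]\subset B$ into unit pieces and one shorter piece. By (8),
$$|v(x)-v(y)|\le|x-y|+C\sum_{z:\,Q_z\cap[x,y]\ne\emptyset}\eta^*(z).$$
The segment $[X,X']$ meets a given cube $Q_z$ with probability at most $C\,\mathbb E(1+|X-z|)^{1-m}\le CR_1^{1-m}$. Hence the negative part of $\Psi$ has mean at most $CR_1^2\mathcal E$. With Step 4, this gives $\mathbb E|\Psi(X,X')|\le CR_1^2\mathcal E$.

By Markov's inequality, we can choose $x_0,\dots,x_m$ within $cR_1$ of $0,R_1e_1/2,\dots,R_1e_m/2$ such that all the quantities $|\Psi(x_j,x_l)|$ and $\mathbb E|\Psi(x_j,X)|$ are at most $CR_1^2\mathcal E$. The linear map $A$ sending $x_j-x_0$ to $v(x_j)-v(x_0)$ then satisfies $\|A^{\mathsf T}A-I\|\le C\mathcal E$. By polar decomposition, after composing $v$ with an isometry, we have $v(x_0)=x_0$ and $|v(x_j)-x_j|\le CR_1\mathcal E$. The polarisation identity gives, for $x\in B$,
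$$|\langle v(x)-x,\,x_j-x_0\rangle|\le CR_1^2\mathcal E+|\Psi(x,x_0)|+|\Psi(x,x_j)| .$$
It follows that $\mathbb E|v(X)-X|\le CR_1\mathcal E$.

*Step 6: conclusion.* For the radius $r$ in (12), the complement of $B$ contributes $o(h_1)$ to $\int\mu_r|v-\mathrm{id}|$, because $R_1/r\ge\log^2\lambda$. Thus (12), (13) and Step 5 give
$$c\rho^{-\zeta}\le C\rho^{-m}R_1^{m+1}\bigl(D\lambda^{-2}R_1^{-m}+h_1\bigr).$$
By (4), the term containing $h_1$ is $o(\rho^{-\zeta})$. Hence
$$D\ge c\lambda^2\rho^{m-1-\zeta}/\log^2\lambda\ge2\Theta .$$

Finally, let $M_0$ be the number of underlying edges among the vertices of $G_i-i$. The true positions embed $G_i-i$, so the second minimum in $S_i$ is at most $M_0$. The event of Lemma 3 does not involve the edges at $i$, so it holds with high probability here too. On it, every embedding of $G_i$ has $M(\phi)\ge M_0+2\Theta-\Theta$. ∎

**The degree rule.** Put
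$$d_0=(1-q)\lambda V_m(1-p+pa^m),\qquad d_1=(1-q)\lambda V_m\bigl((1-p)a^m+pb^m\bigr),$$
and let $d_*=(d_0+d_1)/2$. Then $d_1-d_0\ge c\lambda$. Given the position and label of a vertex, its degree is binomial. By Chernoff's bound, there is $c_0>0$ such that each of the following has probability at most $e^{-c_0\lambda}$:

- a given peripheral vertex has degree above $d_*-1$;
- a given core vertex at distance at least $b$ from the boundary has degree at most $d_*$.

### 4.2. Proof of Theorem 1

**(i)** Let $C_0$ be a large constant. If $\lambda\ge C_0\log n$, reject when some degree exceeds $d_*$. Since $\gamma\to1$, Chernoff's bound and a union bound show that the type I error tends to zero.

If $\lambda<C_0\log n$, reject when some $S_i\ge\Theta$. By Lemma 3 and (2), the type I error is at most $2nq^{c\Theta}\to0$. In this case $\ell/L\to0$ and $p\lambda\ell^m\to0$. So, with high probability, a given core vertex is farther than $b\ell$ from the boundary and from all other core vertices. Its graph $G_i$ is then the same as if it were the only core vertex, and Lemma 6 applies.

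In both cases, the expected number of core vertices that do not trigger the test is $o(np)$. Since $|\mathcal C|\ge np/2$ with high probability, the type II error tends to zero.

**(ii)** Let $P_0$ be the homogeneous model with radius $1$. We show that both hypotheses are at distance $o(1)$ from $P_0$. Note that $\lambda$ and $k=np$ are at most polylogarithmic in $n$.

*Step 1: independent boxes.* Divide the cube into $M$ equal subcubes, with $M$ of order $n^{0.9}$. Call a vertex *deep* if it is farther than $\lambda^2$ from the boundary of its box. Call a pair *special* if both vertices are deep and their distance lies in $[1,\gamma)$.

Modify $H_1$ by treating core vertices that are not deep as peripheral. Modify $H_0$ by joining only close pairs and special pairs. Since $\gamma-1\le Cp$, each modification changes the graph with probability $o(1)$.

Condition on the allocation of the vertices to the boxes. With high probability, each box receives at most $2n/M$ vertices. For each box, record its induced observed graph and the positions of its vertices within distance $1$ of its boundary. The records are independent, and $G$ is generated from them by the same rule in all three models.

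Let $Q_0$ be the law of a record under $P_0$, and let $Q$ be its law under either modified hypothesis. We claim that
$$|Q-Q_0|\le n^{-2/3}Q_0+\nu\tag{14}$$
for a measure $\nu$ of mass $o(1/M)$, uniformly over the boxes.

*Step 2: the alternative.* A box contains one core vertex with probability at most $2k/M$. It contains several with probability at most $(2k/M)^2=o(1/M)$. If it contains exactly one, and that vertex is deep, apply Lemma 2 with $K+1$ in place of $K$. For small $c_K$, the exponential factor in that lemma is at most $n^{0.1}$. Its additive error contributes mass at most $2k\lambda^{-K-1}/M=o(1/M)$. This proves (14) for $H_1$.

*Step 3: the null.* Put $h=\lambda^{-K-3}$. Call a box *clean* if it has exactly one special pair $i<j$, and no third vertex has distance from $X_i$ in $[1-3h,1+3h]$. The probability that a box has a special pair but is not clean is at most
$$C\frac{k\lambda}M\Bigl(\lambda h+\frac{k\lambda}M\Bigr)=o(1/M).$$

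In a clean box, slide $X_i$ along the ray from $X_j$. In the model with radius $1$, distances in $(1-h,1)$ reproduce the underlying graph with the special edge. Distances in $(1,1+h)$ reproduce it without that edge. Integrate in polar coordinates about $X_j$, and sum over the pairs $i<j$. This shows that the contribution of clean boxes to either $Q$ or $Q_0$ is at most
$$C(n/M)^2\,\frac{\gamma-1}{h}\,Q_0\le n^{-0.8+o(1)}Q_0 .$$
Boxes without special pairs contribute equally to both laws. This proves (14) for $H_0$.

*Step 4: conclusion.* We have $(\sqrt f-1)^2\le\min\{|f-1|,|f-1|^2\}$, and $\min\{x+y,(x+y)^2\}\le4x^2+2y$ for $x,y\ge0$. By (14), the squared Hellinger distance for one box is therefore at most $4n^{-4/3}+o(1/M)$. Squared Hellinger distance is subadditive over independent records, and the sum over the $M$ boxes tends to zero. ∎

### 4.3. Proof of Theorem 2

It suffices to miss a given core vertex with probability $o(1)$ and to select a given peripheral vertex with probability $o(p)$. Then $\mathbb E|\widehat{\mathcal C}\triangle\mathcal C|=o(np)$, and Markov's inequality applies because $|\mathcal C|/(np)\to1$ in probability.

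If $p\ge e^{-c_0\lambda/2}$, select the vertices of degree above $d_*$. Both requirements hold, since $L\to\infty$.

If $p<e^{-c_0\lambda/2}$, then $\lambda=O(\log n)$, $\ell/L\to0$ and $p\lambda\ell^m\to0$. Take
$$\widehat{\mathcal C}=\{i:\ \deg(i)>d_*,\ S_i\ge\Theta\}.$$
A core vertex is selected with high probability, by the degree bound and Lemma 6.

Let $i$ be peripheral. By Lemma 3 and (2), the probability that $i$ is selected and has no core vertex within distance $b\ell$ is at most
$$2q^{c\Theta}\le2p^{\,c\lambda^{\varepsilon/2}}=o(p).$$
A nearby core vertex contributes at most $1$ to the degree of $i$. By a union bound over that vertex, the probability that $i$ is selected and has a core vertex within distance $b\ell$ is at most $Cp\lambda\ell^me^{-c_0\lambda}=o(p)$. ∎

### 4.4. Proof of Theorem 3 and Corollary 1

The hypothesis gives $p\lambda^{m+1}\to0$ and $\lambda/L\to0$. So, with high probability, $X_i+2W$ lies in the cube and contains no other core vertex. For small $c$, Lemma 2 gives, uniformly in $i$ and in the graph event $\mathcal A$,
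$$\mathbb P(\mathcal A\mid Z_i=1)\le o(1)+p^{-1/2}\,\mathbb P(\mathcal A\mid Z_i=0).\tag{15}$$
Given an estimator, let $\mathcal C'=\widehat{\mathcal C}$ if $|\widehat{\mathcal C}|\le4np$, and let $\mathcal C'=\emptyset$ otherwise. Apply (15) to the events $\{i\in\mathcal C'\}$ and sum over $i$:
$$\mathbb E|\mathcal C'\cap\mathcal C|\le o(np)+2p^{1/2}\,\mathbb E|\mathcal C'|=o(np).$$
With high probability, $np/2\le|\mathcal C|\le2np$. On this event, $|\widehat{\mathcal C}\triangle\mathcal C|\le(1-\delta)|\mathcal C|$ forces $\mathcal C'=\widehat{\mathcal C}$ and $|\mathcal C'\cap\mathcal C|\ge\delta np/2$. By Markov's inequality, this has probability $o(1)$. Theorem 3 follows.

Corollary 1(a) follows by substitution into Theorems 2 and 3. For part (b), consider the ratio $\log(1/p)/\log(1/q)$. If it is bounded, Theorem 2 applies whenever $\lambda\to\infty$. If it diverges along a subsequence, choose $\lambda\to\infty$ so slowly that Theorem 3 applies along that subsequence. ∎

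### 4.5. Proof of Proposition 1

Condition on $X_i$, on the other labels, and on the identities and positions of the vertices outside $B(X_i,(k+1)b)$. With high probability, this ball lies in the cube and contains $N\le C_k\lambda$ vertices. It contains every vertex that the rule can inspect.

Suppose that $Z_i=0$. With conditional probability at least $c_k^N$, all $N$ vertices lie in $B(X_i,\frac12)$. They then form an isolated clique of the underlying graph. Any prescribed graph on them is observed with probability at least $\min(q,1-q)^{N^2}$.

Hence every input to the rule that is possible when $Z_i=1$ has conditional probability at least $q^{C_k\lambda^2}$ when $Z_i=0$. If the constant in the hypothesis is small enough, (15) follows for the event that the rule selects $i$.

It remains to handle the truncation used in Section 4.4, which is not a local operation. Condition on all the labels. Let $\mathcal B$ be the set of vertices $i$ for which $\mathbb P(i\in\widehat{\mathcal C}\mid Z_i=0)\ge p^{3/4}$. This set is deterministic. By (15), the expected number of selected core vertices outside $\mathcal B$ is $o(np)$. If $|\mathcal B|=o(n)$, the same holds inside $\mathcal B$, and the rule fails.

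Otherwise, pass to a subsequence with $|\mathcal B|\ge cn$. The number $Y$ of selected peripheral vertices in $\mathcal B$ then has unconditional mean at least $cnp^{3/4}$, which is much larger than $np$. We show that $Y\gg np$ with high probability.

Let $Y_i$ indicate that $i$ is peripheral and selected, and that $B(X_i,(k+1)b)$ contains at most $C_k\lambda$ vertices. The argument above for (15) used only such configurations, so we may define $\mathcal B$ and $Y$ with these indicators throughout. Assign each deletion coin to the endpoint of smaller index, so that the data of different vertices are independent.

Resampling the data of vertex $j$ can turn $Y_i$ from $1$ to $0$ only if the old or the new position of $j$ lies in $B(X_i,(k+1)b)$. Any ball of radius $(k+1)b$ contains at most $C_k\lambda$ vertices with $Y_i=1$, as one sees by covering it with balls of half the radius. So one resampling decreases $Y$ by at most $C_k\lambda$. Summed over $j$, the expected decrease is at most $C_k\lambda\,\mathbb EY$. The Efron–Stein inequality gives
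$$\operatorname{Var}Y\le C_k\lambda^2\,\mathbb EY .$$
Now $\lambda^2=O(\log n)$ and $\mathbb EY\ge cnp^{3/4}\ge cn^{1/4}$. Hence $Y\ge\mathbb EY/2\gg np$ with high probability, and the rule fails in this case too. ∎

## References

[1] Abbe, E., Baccelli, F. and Sankararaman, A. (2021). Community detection on Euclidean random graphs. *Inf. Inference* **10** 109–160.

[2] Beckman, F. S. and Quarles, D. A. (1953). On isometries of Euclidean spaces. *Proc. Amer. Math. Soc.* **4** 810–815.

[3] Bet, G., Bogerd, K., Castro, R. M. and van der Hofstad, R. (2020). Detecting a botnet in a network. *Math. Stat. Learn.* **3** 315–343.

[4] Borgatti, S. P. and Everett, M. G. (2000). Models of core/periphery structures. *Social Networks* **21** 375–395.

[5] Dani, V., Díaz, J., Hayes, T. P. and Moore, C. (2021). Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

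[6] Díaz, J., McDiarmid, C. and Mitsche, D. (2018). Learning random points from geometric graphs or orderings. arXiv:1809.09879.

[7] Friesecke, G., James, R. D. and Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* **55** 1461–1506.

[8] Gaudio, J. and Jin, A. (2026). Exact recovery in the geometric hidden community model. arXiv:2601.17591.

[9] Javanmard, A. and Montanari, A. (2011). Localization from incomplete noisy distance measurements. arXiv:1103.1417.

[10] Kahle, M., Tian, M. and Wang, Y. (2018). Local cliques in ER-perturbed random geometric graphs. arXiv:1810.08383.

[11] Miłoś, P. and Peled, R. (2015). Delocalization of two-dimensional random surfaces with hard-core constraints. *Comm. Math. Phys.* **340** 1–46.

[12] Parthasarathy, S., Sivakoff, D., Tian, M. and Wang, Y. (2017). A quest to unravel the metric structure behind perturbed networks. arXiv:1703.05475.

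[13] Richthammer, T. (2007). Translation-invariance of two-dimensional Gibbsian point processes. *Comm. Math. Phys.* **274** 81–122.

[14] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

[15] Tyszka, A. (2000). Discrete versions of the Beckman–Quarles theorem. *Aequationes Math.* **59** 124–133.

[16] Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.

[17] Yuan, M. (2026). Detection and recovery of core–periphery structure in random geometric graphs. arXiv preprint, November 2026.
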